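# The accuracy probability enters the complexity exponent of a noisy derivative-free linesearch method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch method SDFL of De Santis, Liuzzi and Lucidi uses function estimates that are accurate with probability $\beta$. In its complexity bound, $\beta$ affects only a constant. We show that it also affects the exponent. On Morse functions with Lipschitz gradient, SDFL with exact values has $O(\log(1/\epsilon))$ iterates with gradient norm above $\epsilon$. With noise, their expected number is at most of order $\epsilon^{-O(n(1-\beta))}$, provided $n(1-\beta)$ is small. For contraction factor $1/2$, every $n\ge2$ and every $\beta<1$, we prove a lower bound of order $\epsilon^{-\Omega(n(1-\beta))}$ on one fixed function, with a starting point and an unbiased oracle depending on $\epsilon$. Hence an $O(\epsilon^{-2})$ bound cannot hold with $\beta<1$ independent of $n$. For every contraction factor and $\beta$ close to one, we also obtain a polynomial slowdown under additive Gaussian noise, on a family of univariate piecewise quadratic functions.

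## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and only random estimates $F(x)$ of its values are available. For a method with iterates $x_k$, put $g_k=\|\nabla f(x_k)\|$ and
$$T_\epsilon=\min\{k: g_k\le\epsilon\},\qquad N_\epsilon=|\{k: g_k>\epsilon\}|,\qquad K_\epsilon=\{k:\mathbb E[g_k]>\epsilon\}.$$
Clearly $T_\epsilon\le N_\epsilon$. Two lines of earlier work are relevant.

*Upper bounds.* For methods with probabilistically accurate models or estimates, the bounds on $\mathbb E[T_\epsilon]$ in [3, 4, 5, 6] have the deterministic order in $\epsilon$, and the accuracy probability enters the constant. The same is true of the logarithmic bounds for strongly convex functions in [3, 5]. In [1], a stochastic version of the linesearch method of [2], called SDFL, is proposed together with the bound $|K_\epsilon|=O(n^2\epsilon^{-2}/\beta^2)$. Extrapolation for nonsmooth problems is analysed in [7]. In [8] the probability enters the exponent of upper bounds on the number of samples, but not on the number of iterations.

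*Negative results.* Examples of slow convergence for deterministic methods are given in [9]. Non-convergence of direct search with random directions and exact values is studied in [10]. Saddle points can delay gradient descent [11], and stochastic gradient noise can make a local maximum attractive [12]. We know of no earlier lower bound in which the accuracy probability of function estimates determines the iteration exponent.

### 1.1 Our contribution

Let $\gamma$, $\theta$ and $\eta$ be the sufficient decrease, contraction and safeguard parameters of SDFL, and let $q=(1-\beta)/\gamma^2$. For fixed $\theta$ and $\eta$, we obtain the following worst-case orders on Morse functions (Definition 2).

| Estimates | $\mathbb E[T_\epsilon]$ and $\mathbb E[N_\epsilon]$ | $\lvert K_\epsilon\rvert$ |
|---|---|---|
| exact | $O(\log(1/\epsilon))$ | $O(\log(1/\epsilon))$ |
| $nq>0$ small | $\epsilon^{-\Theta(nq)}$ | $\Theta(\epsilon^{-1})$ |
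| any $q>0$ | at least $\epsilon^{-\Omega(nq)}$ | at least $\epsilon^{-\Omega(nq)}$ |

The upper bounds hold for every $\theta$ and extend beyond Morse functions (Theorem 8). The lower bounds use $n\ge2$, $\theta=1/2$, and a starting point and oracle chosen according to $\epsilon$ (Theorem 9). The last row contradicts the bound of [1] in large dimension (Remark 11).

The slowdown does not require an adversarial oracle. Theorem 12 exhibits it for every $\theta$ and every small $q>0$, with Gaussian noise, the sampling rule of [1], and a fixed interval of starting points. There the function is univariate and depends on $\epsilon$.

### 1.2 Assumptions

**Assumption 1.** The function $f$ is bounded below by $f_{\rm low}$, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

In [1], $f$ is required both to have compact level sets and to be bounded above. These requirements are incompatible. Our examples satisfy the first.

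Following Yomdin [13], we measure the set of near-critical values.

**Definition 2.** For $t>0$, let $\omega(t)$ be the Lebesgue measure of
$$V(t)=\{f(x)+y:\ \|\nabla f(x)\|\le t,\ |y|\le t^2\}.$$
We call $f$ a *Morse function* if it satisfies Assumption 1, is $C^2$, has a nonsingular Hessian at every stationary point, and satisfies $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.

A Morse function has finitely many stationary points. For small $t$, every point with $\|\nabla f(x)\|\le t$ is within $O(t)$ of one of them. Thus $\omega(t)=O(t^2)$.

## 2 The linesearch-type algorithm

SDFL has parameters $\theta\in(0,1)$, $\gamma>2$, $c>0$, $\epsilon_f>0$ and $\eta$, which we take in $(0,1]$. After dividing $f$ and $F$ by $\gamma c\epsilon_f$, we may assume $\gamma c\epsilon_f=1$. We say that the *test from $y$ to $y'$* is passed if
$$F(y')-F(y)\le-\|y'-y\|^2 .$$

**Algorithm SDFL** [1, Algorithm 1]. Given $x_0$ and $\tilde\alpha_0^1,\dots,\tilde\alpha_0^n>0$, iteration $k$ is as follows.

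1. Set $\Delta_k=\max_i\tilde\alpha_k^i$, $\bar\alpha_k^i=\max\{\tilde\alpha_k^i,\eta\Delta_k\}$, $\delta_k=\min_i\bar\alpha_k^i$ and $y=x_k$.
2. For $i=1,\dots,n$, set $\alpha=\bar\alpha_k^i$ and perform the following linesearch. Each of its points, including $y$, receives one new estimate.
   - Make the test from $y$ to $y+\alpha e_i$. If it fails, make the test from $y$ to $y-\alpha e_i$. If both fail, set $\alpha_k^i=0$.
   - Otherwise let $p=\pm e_i$ be the direction that passed. Double $\alpha$ as long as the test from $y+\alpha p$ to $y+2\alpha p$ is passed. Then set $\alpha_k^i=\alpha$ and replace $y$ by $y+\alpha p$.
3. Set $x_{k+1}=y$. If $x_{k+1}=x_k$, the iteration is unsuccessful and $\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ for all $i$. Otherwise $\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\bar\alpha_k^i\}$ for all $i$.

We write $d_k=\|x_{k+1}-x_k\|$ and $b_k=\max\{\Delta_k,d_k\}$.

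## 3 Probabilistic estimates of $f$

**Assumption 3.** Conditionally on all earlier estimates, the error $e=F(x)-f(x)$ of each estimate made in iteration $k$ has second moment at most $q\delta_k^4$, where $q=(1-\beta)/\gamma^2$.

By Chebyshev's inequality, $|e|\le c\epsilon_f\delta_k^2$ then has conditional probability at least $\beta$. So Assumption 3 is equivalent to [1, Assumption 5]. The case $q=0$ corresponds to exact values. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on everything before iteration $k$.

Give each estimate in the $i$-th linesearch a length $h$. For $y$ and $y\pm\bar\alpha_k^ie_i$, let $h=\bar\alpha_k^i$. For $y+2^j\bar\alpha_k^ip$ with $j\ge1$, let $h=2^{j-1}\bar\alpha_k^i$. In any test, both lengths are at most the distance between the two points.

Call an estimate *bad* if $|e|>h^2/4$. Let $\xi_k$ be the sum of $|e|$ over the bad estimates of iteration $k$, and let $G_k=\{\xi_k=0\}$.

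**Lemma 4.** Under Assumption 3, $\mathbb P_k(\xi_k>0)\le66nq$ and $\mathbb E_k[\xi_k]\le18nq\Delta_k^2$.

**Proof.** Whether an estimate is made is determined by the earlier ones. Given those, it is bad with probability at most $16q\delta_k^4/h^4$, and its expected contribution to $\xi_k$ is at most $4q\delta_k^4/h^2$. In one linesearch, the possible lengths satisfy
$$\sum(\delta_k/h)^4\le3+\tfrac{16}{15},\qquad \sum(\delta_k/h)^2\le3+\tfrac43 .$$
Sum over the $n$ linesearches and use $\delta_k\le\Delta_k$. $\square$

## 4 Convergence analysis of SDFL

### 4.1 Preliminary properties

We use an improvement function of the kind employed in [1, 4, 6], namely
$$\Phi_k=f(x_k)+\Delta_k^2/16,$$
and the constants
$$\rho=\frac{\min\{\eta^2,1-\theta^2\}}{16},\qquad \hat c=\sqrt n\,(2L+2),\qquad \lambda=\frac{864\,nq}{\rho}.$$

**Proposition 5.** Under Assumptions 1 and 3, every iteration terminates almost surely, and
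$$f(x_{k+1})\le f(x_k)-d_k^2/8+2\xi_k,\tag{1}$$
$$\Phi_{k+1}\le\Phi_k-\rho b_k^2+2\xi_k,\tag{2}$$
$$g_k\le\hat c\,b_k\quad\text{on }G_k.\tag{3}$$

**Proof.** A passed test between points at distance $s$ changes $f$ by at most $-s^2/2$, plus the absolute errors of its bad estimates. Each estimate belongs to at most two passed tests. The last passed test of the $i$-th linesearch has $s\ge\alpha_k^i/2$. Summing gives (1).

The same bound holds at every point accepted during the iteration, with $d_k$ replaced by its distance from $x_k$. Since $\xi_k<\infty$ almost surely and $f\ge f_{\rm low}$, every linesearch terminates.

In a successful iteration, $\Delta_{k+1}^2-\Delta_k^2\le d_k^2$ and $d_k\ge\eta b_k$. In an unsuccessful one, $\Delta_{k+1}=\theta\Delta_k$ and $b_k=\Delta_k$. In both cases (2) follows.

For (3), fix $i$ and work on $G_k$. By the mean value theorem, a failed test of length $s\le b_k$ along $p$ yields a point where $p^\top\nabla f>-3s/2$. A passed test yields a point where $p^\top\nabla f<0$. All these points are within $2b_k$ of $x_k$. The $i$-th linesearch contains either failed tests in both directions, or a passed and a failed test in the same direction. Hence $|\partial_if(x_k)|\le(3/2+2L)b_k$. $\square$

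### 4.2 Time spent at near-critical values

With exact values, $\Phi_k$ crosses each level at most once. With noise it can return to a level many times. To count these returns, we compose $\Phi_k$ with the primitive of a weight. The weight is the one of Coifman and Rochberg [14], and we include the proof to keep track of constants.

For a measurable $A\subset\mathbb R$ with $0<|A|<\infty$, let $M_A(y)$ be the supremum of $|A\cap J|/|J|$ over the intervals $J\ni y$. We use the one-dimensional Hardy–Littlewood inequality $|\{M_A>u\}|\le2|A|/u$. For a function $\phi$, write $\phi(I)=\int_I\phi$.

**Lemma 6** (See [14]). Let $0<\lambda<1$ and $\phi=M_A^{1-\lambda}$. Every bounded interval $I$ satisfies
$$\phi(I)\le\frac2\lambda|I|^\lambda|A|^{1-\lambda},\qquad \phi(I)\le\frac6\lambda|I|\inf_I\phi.\tag{4}$$

**Proof.** Suppose $|I\cap\{M_A>u\}|\le|I|\min\{1,\sigma/u\}$ for all $u>0$. Integrating against $(1-\lambda)u^{-\lambda}\,du$ gives $\phi(I)\le|I|\sigma^{1-\lambda}/\lambda$. The choice $\sigma=2|A|/|I|$ proves the first bound.

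For the second, let $m=\inf_IM_A$, and let $3I$ be the concentric interval of triple length. Then $|A\cap3I|\le3m|I|$. If $J$ meets $I$ and $|J|\ge|I|$, then $|A\cap J|\le m|I\cup J|\le2m|J|$. Shorter intervals meeting $I$ lie in $3I$. Thus, for $u>2m$,
$$|I\cap\{M_A>u\}|\le|\{M_{A\cap3I}>u\}|\le6m|I|/u .$$
So we may take $\sigma=6m$. $\square$

Define
$$r_k=\hat c\,b_k\mathbf 1_{G_k},\qquad S(t)=\mathbb E\sum_{k\ge0}r_k^2\,\mathbf 1_{\{r_k\le t\}},\qquad W=\Phi_0-f_{\rm low}.$$

**Proposition 7.** Let Assumptions 1 and 3 hold with $\lambda<1/2$. Then $S(t)\le2\hat c^2W/\rho$ for all $t>0$. Moreover,
$$S(t)\le\frac{\hat c^2}{\rho}\,\omega(t)\quad\text{if }q=0,\qquad S(t)\le\frac{4\hat c^2W^\lambda}{\rho\lambda}\,\omega(t)^{1-\lambda}\quad\text{if }q>0 .$$

**Proof.** Let $I_k=[\Phi_k-\rho b_k^2,\Phi_k]$. By (3),
$$I_k\subset V(t)\quad\text{on }G_k\cap\{r_k\le t\}.\tag{5}$$
If $q=0$, then by (2) the $I_k$ are subintervals of $[f_{\rm low},\Phi_0]$ with disjoint interiors. Both claims follow in this case.

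Let $q>0$. Take a weight $0\le\phi\le1$ satisfying the second bound in (4), and put
$$\Psi_k=\phi([f_{\rm low},\Phi_k]),\qquad I_k^0=[\Phi_k-\rho\Delta_k^2,\Phi_k]\subset I_k .$$
The interval $I_k^0$ is known at the start of iteration $k$.

On $G_k$, (2) gives $\Psi_{k+1}\le\Psi_k-\phi(I_k)$. If instead $\Phi_{k+1}>\Phi_k$, the interval $[\Phi_k-\rho\Delta_k^2,\Phi_{k+1}]$ contains $I_k^0$ and has length at most $2\xi_k$. Applying (4) to this interval, we find in every case
$$\Psi_{k+1}+\mathbf 1_{G_k}\phi(I_k)\le\Psi_k+\frac{12\,\xi_k}{\lambda\rho\Delta_k^2}\,\phi(I_k^0).$$
By Lemma 4 and the definition of $\lambda$, the last term has conditional expectation at most $\phi(I_k^0)/4$. Lemma 4 also gives $\mathbb P_k(G_k)\ge1/2$, so $\phi(I_k^0)\le2\mathbb E_k[\mathbf 1_{G_k}\phi(I_k)]$. Therefore
$$\mathbb E_k[\Psi_{k+1}]+\tfrac12\mathbb E_k[\mathbf 1_{G_k}\phi(I_k)]\le\Psi_k .$$
Since $\Psi_k\ge0$, summation gives $\mathbb E\sum_k\mathbf 1_{G_k}\phi(I_k)\le2\Psi_0$.

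The choice $\phi\equiv1$ proves the first claim. If $\omega(t)<\infty$, take $\phi=M_{V(t)}^{1-\lambda}$. This weight equals $1$ on the intervals in (5), and $\Psi_0\le2W^\lambda\omega(t)^{1-\lambda}/\lambda$ by (4). This proves the last claim. $\square$

## 5 Worst-case complexity results for SDFL

### 5.1 Upper bounds

**Theorem 8.** Let Assumptions 1 and 3 hold with $\lambda<1/2$. Suppose that $\omega(t)\le C_\omega t^{2-\kappa}$ for $0<t\le t_0$, where $\kappa\in[0,2]$. Put $\kappa_\lambda=\kappa+\lambda(2-\kappa)$. Then, as $\epsilon\to0$:

1. if $q=0$ and $\kappa=0$, then $N_\epsilon=|K_\epsilon|=O(\log(1/\epsilon))$;
2. if $\kappa_\lambda>0$, then $\mathbb E[N_\epsilon]=O(\epsilon^{-\kappa_\lambda})$;
3. if $\kappa_\lambda\ne1$, then $|K_\epsilon|=O(\epsilon^{-\max\{1,\kappa_\lambda\}})$.

The constants depend only on $n,L,\theta,\eta,q,\kappa,C_\omega,t_0$ and an upper bound on $W$. In particular, for a Morse function and $0<\lambda<1/2$,
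$$\mathbb E[N_\epsilon]=O(\epsilon^{-2\lambda}),\qquad |K_\epsilon|=O(\epsilon^{-1}).$$

**Proof.** Proposition 7 gives $S(t)\le C\min\{1,t^{2-\kappa_\lambda}\}$ for all $t>0$.

The value $g_k$ is known at the start of iteration $k$, and $\mathbb P_k(G_k)\ge1/2$. By (3), every nondecreasing $\psi\ge0$ therefore satisfies $\mathbb E[\psi(g_k)]\le2\mathbb E[\psi(r_k)]$. Grouping the values of $r_k$ dyadically, we obtain
$$\mathbb E[N_\epsilon]\le8\sum_{j\ge1}\frac{S(2^j\epsilon)}{(2^j\epsilon)^2}.$$
This proves points 1 and 2.

If $k\in K_\epsilon$, then $\mathbb E[g_k\mathbf 1_{\{g_k>\epsilon/2\}}]>\epsilon/2$. Hence
$$|K_\epsilon|\le\frac4\epsilon\,\mathbb E\sum_kr_k\mathbf 1_{\{r_k>\epsilon/2\}}\le\frac8\epsilon\sum_{j\ge0}\frac{S(2^j\epsilon)}{2^j\epsilon}.$$
The last sum is $O(1)$ if $\kappa_\lambda<1$, and $O(\epsilon^{1-\kappa_\lambda})$ if $\kappa_\lambda>1$. $\square$

### 5.2 Matching lower bounds

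In the next example SDFL leaves a quadratic saddle by repeatedly doubling its distance from it. At each scale, one wrong test along any of $n-1$ coordinates sends the method back to its starting point.

**Theorem 9.** Let $n\ge2$, $\theta=1/2$, $\eta\in(0,1]$, $\beta\in(0,1)$ and $\tilde\alpha_0=(1,\eta,\dots,\eta)$. Put
$$\mu=(n-1)\eta^4q/1250 .$$
There is a $C^\infty$ Morse function $f$ with compact level sets, depending only on $n$ and $\eta$, with the following property. For every sufficiently small $\epsilon$, each statement below holds for some $x_0$ with $\|x_0\|\le1$ and some unbiased oracle satisfying Assumption 3.

1. $\mathbb P\big(T_\epsilon>\tfrac12(128\epsilon)^{-\mu}\big)\ge\tfrac12$ and $|K_\epsilon|\ge\tfrac12(128\epsilon)^{-\mu}$.
2. $|K_\epsilon|\ge1/(C\epsilon)$, where $C$ depends only on $n,\eta,q$.

**Proof.** *The function.* Write $x=(u,\eta v_2,\dots,\eta v_n)$ and let
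$$Q=-\frac{u^2}6+\frac85\,u\sum_{i\ge2}v_i+20\sum_{i\ge2}v_i^2 .$$
Its Hessian is nonsingular, because the $v$-block is positive definite and has negative Schur complement.

Take a smooth $f_0$ equal to $Q$ for $\|x\|\le4$ and to $\|x\|^2$ for $\|x\|\ge5$. Let $\chi$ be a cutoff supported in $4<\|x\|<5$ and equal to $1$ near the nonzero stationary points of $f_0$. If $w$ is a small regular value of $\nabla f_0$, then $f=f_0-\chi(x)\,w^\top x$ is a Morse function with compact level sets. All points used below lie in $\|x\|\le4$, where $f=Q$.

*Exact linesearches.* Write $s=\Delta_k$. No linesearch along $e_2,\dots,e_n$ will expand its step. Hence $\bar\alpha_k^1=s$ and $\bar\alpha_k^i=\eta s$ for $i\ge2$ throughout, so every initial trial changes $u$ or $v_i$ by $\pm s$. Put
$$z=-3\,\partial_uQ=u-\tfrac{24}5\sum_{i\ge2}v_i,\qquad D_i=\partial_{v_i}Q=\tfrac85u+40v_i .$$
With $z$ and $D_i$ evaluated at the start of the linesearch, expanding $Q$ gives two rules for exact values.

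- **(U)** The variable $u$ moves if and only if $s\le2|z|/5$, and then in the direction of the sign of $z$. A step $\alpha$ is doubled if and only if $\alpha\le2|z|/3$.
- **(V)** The variable $v_i$ does not move if $|D_i|\le20s$. If $21s\le|D_i|\le60s$, it moves by exactly $s$, against the sign of $D_i$.

*Leaving the starting point.* Let $t=2^{-m}$ with $m\ge6$. Let $x_0$ have $u=t/4$, $v_2=-3t/4$ and $v_i=0$ for $i>2$. There $z=3.85t$ and $|D_i|\le29.6t$ for all $i$. So every iteration at $x_0$ with $s\ge2t$ is unsuccessful, and after $m$ iterations the state is $(x_0,\ s=t)$.

The next five iterations are listed in units of $t$.

| $s$ | $z$ at the start | new $u$ | $D_2$ when $v_2$ is tested | new $v_2$ |
|---|---|---|---|---|
| 1 | 3.85 | 4.25 | −23.2 | 0.25 |
| 4 | 3.05 | 4.25 | 16.8 | 0.25 |
| 2 | 3.05 | 4.25 | 16.8 | 0.25 |
| 1 | 3.05 | 8.25 | 23.2 | −0.75 |
| 4 | 11.85 | 16.25 | −4 | −0.75 |

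For $i>2$ we have $0<D_i=8u/5\le20s$ in every row, so $v_i$ stays zero. Denote by $\Sigma(X)$ the state with iterate $x_0+Xe_1$ and $s=X/2$. The table ends in $\Sigma(16t)$.

*Doubling.* In the state $\Sigma(X)$ with $X\ge16t$, we have $X\le z<5X/4$ and $|D_i|\le2X$. With exact values the iteration is unsuccessful. In the next one, $s=X/4$ and (U) moves $u$ by $X$. After this move $|D_i|\le4X=16s$, so no $v_i$ moves. The new state is $\Sigma(2X)$.

*The oracle.* Consider an iteration starting in $\Sigma(X)$ with $32t\le X\le1/2$. Whenever a trial point in a direction $+e_i$, $i\ge2$, is tested from $x_0+Xe_1$, give its estimate an independent error equal to
$$-25s^2\ \text{ or }\ 25s^2,\quad\text{each with probability }\ \varpi=\eta^4q/1250,$$
and zero otherwise. All other estimates are exact. The errors have mean zero and second moment at most $q\eta^4s^4=q\delta_k^4$.

The true increase at such a trial point is $D_is+20s^2\in[16s^2,24s^2]$. So the test is passed exactly when the error is $-25s^2$. The probability that none of these tests is passed in the iteration is $\pi=(1-\varpi)^{n-1}$.

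*Returning.* Suppose the test along $e_i$ is passed. The expansion fails, because the new estimate exceeds $f(x_0+Xe_1)$ and the previous one is below it. The other $D_j$ are unchanged, so nothing else moves, and $s$ remains $X/2$.

Now $z=-(1.4X-3.85t)$, so $5X/4\le|z|<3X/2$. In the next iteration, (U) moves $u$ by $-X$. Then $|D_j|\le2s$ for $j\ne i$, and $38s\le D_i\le42s$. By (V), only $v_i$ moves, and it moves by $-s$. The iterate is $x_0$ again, with $s=X$. After $\log_2(X/t)$ unsuccessful iterations, the state is $(x_0,\ s=t)$.

*Counting.* Let $H$ be the first index at which the state is $\Sigma(1)$. Between indices $m$ and $H$, the run consists of independent excursions from $(x_0,\ s=t)$. Each one reaches $\Sigma(1)$ with probability
$$P_m=\pi^{m-5}\le2^{-\mu(m-5)}=(32t)^\mu .$$
For every $k\le H$ we have $g_k\ge|z|/3>t$.

For point 1, choose $2\epsilon\le t<4\epsilon$. With probability at least $1/2$ there are more than $1/(2P_m)$ excursions. On this event, $g_k>2\epsilon$ for all $k\le\frac12(128\epsilon)^{-\mu}$. Both claims follow.

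For point 2, an excursion that passes exactly $j$ noisy states without returning takes at most $3j+14$ iterations. Its expected length is thus at most $14+3\pi/(1-\pi)$. Since $mP_m$ is bounded, Wald's identity gives $\mathbb E[H]\le\ell/P_m$ for some $\ell$ independent of $m$.

An excursion that reaches $\Sigma(1)$ has a fixed length, so $\mathbb P(H=k)\le P_m$ for every $k$. By Markov's inequality, the indices $1\le k\le2\ell/P_m$ carry probability at least $1/2$. Those among them with $\mathbb P(H=k)\le P_m/(8\ell)$ carry at most $1/4$. Hence at least $1/(4P_m)$ indices satisfy $\mathbb P(H=k)>P_m/(8\ell)$.

Since $g_H\ge1/3$, these indices have $\mathbb E[g_k]>P_m/(24\ell)$. Take the largest $m$ with $P_m\ge24\ell\epsilon$. Then $P_m<24\ell\epsilon/\pi$, and so $|K_\epsilon|\ge\pi/(96\ell\epsilon)$. $\square$

Theorems 8 and 9 together give the following.

**Corollary 10.** Let $n\ge2$, $\theta=1/2$ and $0<\lambda<1/2$. Consider bounds that hold for each Morse function, uniformly over bounded initial data and over oracles satisfying Assumption 3. The optimal order for $|K_\epsilon|$ is $\epsilon^{-1}$. The optimal exponent of $1/\epsilon$ for $\mathbb E[T_\epsilon]$ and for $\mathbb E[N_\epsilon]$ lies in $[\mu,2\lambda]$. For fixed $\eta$, it is therefore of order $n(1-\beta)/\gamma^2$.

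**Remark 11.** The bound in [1, Proposition 14] is stated under a condition on $\beta$ that does not involve $n$. It depends on the starting point only through the initial value of the improvement function. For any fixed $\beta<1$, Theorem 9 has $\mu>2$ once $n$ is large, so that bound fails. The example uses $f$ only on a ball, so this remains true if one keeps boundedness from above in place of compact level sets.

The gap is in [1, Proposition 9]. It accounts for two estimates per iteration, whereas $x_{k+1}$ is selected using at least $3n$ of them. Under the condition $\lambda<1/2$, the first bound of Proposition 7 and the proof of Theorem 8 do give $|K_\epsilon|=O(\epsilon^{-2})$.

### 5.3 A lower bound with Gaussian noise

Let $n=1$, so that $\delta_k=\Delta_k$. A successful iteration then has $\Delta_{k+1}=d_k\ge\Delta_k$. For $\nu,\tau\in(0,1]$, define $f$ by $f(0)=0$ and
$$f'(x)=-\tfrac1{16}\big(\min\{x^+,10-x\}+\nu x^-+\nu\tau\big),\qquad x^\pm=\max\{\pm x,0\}.\tag{6}$$
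This function is piecewise quadratic and has compact level sets. Its only stationary point is the minimizer $x^*=10+\nu\tau$.

The black box returns $f(x)$ plus an independent standard Gaussian variable. Following the sampling rule of [1], each estimate averages $\lceil1/(q\Delta_k^4)\rceil$ calls.

**Theorem 12.** Let $\theta\in(0,1)$ and $0<q\le(1-\theta)/40000$. There are positive constants $\nu,a,r,C$, depending only on $\theta$ and $q$, with the following property. Let $\epsilon$ be sufficiently small, let $\tau=32\epsilon/\nu$, and suppose $|x_0|\le r$ and $0<\tilde\alpha_0\le r$. Then SDFL applied to (6) satisfies
$$\mathbb P(T_\epsilon>\epsilon^{-a}/C)\ge\tfrac12 .$$
With exact values, $N_\epsilon\le C\log(1/\epsilon)$ on the same problem.

**Proof.** If $|f'(x)|\le t$, then $f(x)$ is within $16t^2/\nu$ of $f(0)$ or of $f(x^*)$. Thus $\omega(t)=O(t^2)$ uniformly in $\tau$, and Theorem 8 gives the claim for exact values.

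For the noisy run we study an auxiliary problem. Replace $\min\{x^+,10-x\}$ by $x^+$ in (6), and use Gaussian errors of variance $q\Delta_k^4$ when $\Delta_k>2$. Every error then has variance between $q\Delta_k^4/2$ and $q\Delta_k^4$. Put
$$Y_k=|x_k|+\Delta_k/2 .$$
As long as $Y_k<1$, all trial points so far lie in $[-5,5]$. The two runs then coincide, and $g_k\ge2\epsilon$.

Lemma 4 and the derivations of (1) and (3) apply to the auxiliary problem. Since $|f'(y)|\le(|y|+\tau)/16$, (1) gives $d_k\le Y_k+\tau+5\sqrt{\xi_k}$. The same bound holds at every accepted point, so the linesearches terminate. Step 3 of the algorithm and Lemma 4 now yield
$$\tfrac\theta3Y_k\le Y_{k+1}\le Y_k+\tfrac32d_k,\qquad \mathbb E_k[Y_{k+1}+\tau]\le3(Y_k+\tau).\tag{7}$$

As in stochastic stability theory [15], we use a Lyapunov function that is homogeneous of small degree $a\in(0,1)$:
$$U_k=Y_k^a(1+2h_k),\qquad h_k=\begin{cases}\min\{1,\Delta_k^2/x_k^2\},&x_k<0,\\ 1,&x_k\ge0.\end{cases}$$
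We distinguish three cases.

**Case 1: $x_k>0$ and $Y_k\ge\tau$.** On $G_k$, which has probability at least $1/2$, (3) gives $x_k\le34b_k$. Also $b_k\le\Delta_{k+1}/\theta$. Therefore $|x_{k+1}|+\tau\le70\Delta_{k+1}/\theta$.

Fix integers $J$ and $m$ with $2^J\ge140/\theta$ and $\theta^{m-2}\le1/4$. Let $E$ be the event that $G_k$ occurs, iteration $k+1$ moves left by $2^J\Delta_{k+1}$, and the next $m-2$ iterations are unsuccessful. On $E$ we have $x_{k+2}\le-\Delta_{k+2}/2$, and so $h_{k+m}\le1/4$.

In each of the last $m-1$ iterations, $(|x|+\tau)/\Delta$ is bounded in terms of $\theta$. The prescribed outcome is guaranteed if a bounded number of estimates fall in prescribed intervals of length $\Delta^2$, located within $O(\Delta^2)$ of the true values. The errors are independent Gaussians with standard deviation comparable to $\sqrt q\,\Delta^2$. Hence $\mathbb P_k(E)\ge c_1$, where $c_1>0$ depends only on $\theta$ and $q$.

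Hölder's inequality and (7) give
$$\mathbb E_k[U_{k+m}]\le3\,\mathbb E_k\big[Y_{k+m}^a(1-\tfrac12\mathbf 1_E)\big]\le3\,(2\cdot3^mY_k)^a(1-c_1/2)^{1-a}.$$
Fix $a$ so small that the right side is at most $3Y_k^a=U_k$. This choice does not depend on $\nu$, and we now set $\nu=a/128$.

**Case 2: $x_k\le0$ and $Y_k\ge\tau$.** Drop the index $k$, and use primes for $k+1$. Call the iteration *regular* if it is unsuccessful or moves right by $d\le4\nu Y$.

A right move decreases $f$ by at most $\nu Yd/8+d^2/32$, and a left move increases $f$. By (1), an irregular iteration therefore has $\Delta^2\le d^2\le32\xi$. Lemma 4 gives
$$\mathbb E_k\big[(d/\Delta)^2\mathbf 1_{\rm irregular}\big]\le576q,\qquad \mathbb P_k(\text{regular})\ge\tfrac12.\tag{8}$$
A regular right move has $x'\le-Y/2$ and $Y'\le Y-d/2$. Hence every regular iteration has $Y'\le Y-(1-\theta)\Delta/2$. Together with (7) and (8), this gives $\mathbb E_k[Y']\le Y$.

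If $\Delta\ge|x|$, then $h=1$, and Jensen's inequality gives $\mathbb E_k[U']\le3\mathbb E_k[Y'^a]\le U$.

Suppose $\Delta<|x|$. Put $Z=Y^ah=Y^a\Delta^2/x^2$ and $B=aY^{a-1}\Delta+2Z$. By concavity, $Y'^a-Y^a\le aY^{a-1}(Y'-Y)$. There are three possible outcomes.

- An unsuccessful iteration has $Z'\le\theta^2Z$. Hence $U'-U\le-(1-\theta)B/2$.
- A regular right move has $Z'\le4Y^{a-2}d^2\le16\nu Y^{a-1}d$. Hence $U'-U\le-\frac a4Y^{a-1}d-2Z\le-B/4$.
- An irregular iteration has $Z'\le8Y^ad^2/x^2$. Indeed, if $d\le|x|/2$, then $Y'\le2Y$ and $h'\le4d^2/x^2$. Otherwise $Y'/Y\le1+3d/(2|x|)\le7d^2/x^2$. Hence $U'-U\le8(d/\Delta)^2B$.

By (8),
$$\mathbb E_k[U'-U]\le\big(4608q-(1-\theta)/8\big)B\le0 .$$

**Case 3: $Y_k<\tau$.** By (7) and Jensen's inequality, $\mathbb E_k[U_{k+1}]\le18\tau^a$.

To combine the cases, let $k_0=0$. Set $k_{j+1}=k_j+m$ if Case 1 holds at $k_j$, and $k_{j+1}=k_j+1$ otherwise. For any $N$, the process $U_{k_j}+18(N-j)\tau^a$, $0\le j\le N$, is a nonnegative supermartingale. With $c_2=(\theta/3)^{ma}$, the maximal inequality gives
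$$\mathbb P\Big(\max_{j\le N}U_{k_j}\ge c_2\Big)\le\frac{3(3r/2)^a+18N\tau^a}{c_2}.$$
This is at most $1/2$ if $r$ is small enough and $N=\lfloor c_2\tau^{-a}/72\rfloor$.

On the complementary event, $Y_{k_j}<(\theta/3)^m$ for all $j\le N$. The first inequality in (7) then gives $Y_k<1$ for all $k\le k_N$. Since $k_N\ge N$, the original run has $T_\epsilon>N$. $\square$

## 6 Conclusions

Estimates that are accurate with a fixed probability can cost SDFL more than a constant factor. On Morse functions they can turn a logarithmic number of nonstationary iterates into a polynomial one. For $\theta=1/2$, $n\ge2$ and small $n(1-\beta)$, the worst-case exponent is of order $n(1-\beta)$. In the measure $|K_\epsilon|$ of [1], the bound on these functions then improves from $\epsilon^{-2}$ to $\epsilon^{-1}$, and no further.

Several questions remain open. We have determined the exponent only up to a constant factor. The matching example relies on dyadic stepsizes, and we do not know whether smooth Morse functions show the same slowdown for every $\theta$. The Gaussian example covers every $\theta$, but its function is not twice differentiable and its exponent is not shown to be sharp.
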